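# THE ONE-SIDED DEFICIT: A SHORT CONVERGENCE PROOF FOR MULTINORMSTEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiNormStep applies a log or sigmoid map to each coordinate of a heavy-ball momentum buffer. Its main theorem gives an $O(1/\sqrt T)$ rate to an $O(\sigma)$ neighborhood of stationarity. The existing proof unrolls the buffer, splits it into a rescaled gradient, a drift and a martingale, and estimates each part. None of this is necessary. Because the map is monotone, momentum that overshoots the gradient is harmless, and only the amount by which it falls short needs to be bounded. This **one-sided deficit** satisfies a one-step contraction, obtained by adding a square to the momentum update. The result is a half-page proof of the theorem with its stated step size and constants. The proof covers every nondecreasing 1-Lipschitz coordinate map that fixes zero, and it does not use unbiasedness.

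## 1 INTRODUCTION

Many optimizers accumulate gradients in a momentum buffer and reshape the buffer before taking a step. MultiNormStep (Anonymous, 2026), which we call *the source*, derives two such maps $P_\lambda$ from an Orlicz geometry. In the notation of §3, its Theorem 1 states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|P_\lambda(\nabla f(x_{t-1}))\|^2\;\le\;\frac1{1-\gamma}\sqrt{\frac{2LM\Delta_f}{T}}+\frac{G\sigma}{(1-\gamma)^{3/2}}. \tag{1}
$$

The difficulty is to show that a nonlinear function of old, noisy gradients still points downhill. The source does so by proving that the buffer is close to a time-dependent multiple of the current gradient. This takes three lemmas before the descent argument begins. The bound reached in its appendix (its Theorem 2) also has an additional $O(T^{-1/2})$ term that is absent from (1).

Closeness is more than descent requires. In each coordinate, it is enough for the buffer to have the sign of the gradient and at least its magnitude. We measure only the failure of this condition, which removes most of the argument (Table 1).

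Table 1: Ingredients of the source's proof, the closest related analysis, and the present proof.

| | source, App. C.2 | Feoktistov et al. (2026) | this paper |
|---|---|---|---|
| property of the map | co-coercivity | Fenchel duality | slopes in $[0,1]$ |
| quantity controlled | distance to a rescaled gradient | squared momentum error | one-sided deficit |
| noise | martingale orthogonality | unbiasedness | Cauchy–Schwarz |
| gradient drift | double sum over the history | weighted sum over the history | previous step only |
| step-size cap | none | required | none |

**Contributions.**

- **A short proof at full strength.** We prove (1) from one scalar inequality and one recursion for the deficit (§3.3; complete proof in App. A.1). No lemma of the source is used.
- **Two immediate consequences.** The same proof gives a bound on the ordinary gradient norm, and it covers an online scale $\lambda$ that is bounded away from zero (App. A.2).

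## 2 Related Work

**Tracking the momentum error.** A standard analysis treats momentum as an estimate of the gradient and bounds its error (Cutkosky & Mehta, 2020; Liu et al., 2020). The source follows this route and gives the only earlier argument for (1) that we know. The closest other result is due to Feoktistov et al. (2026, §3 and Lemma B.2), who treat all maps generated by a 1-strongly convex regularizer. They need no gradient bound and obtain an $O(\sigma^2)$ floor. Their theorem differs from (1) in capping the step size and in measuring stationarity by a Fenchel conjugate. All of these analyses count overshoot as error.

**Nonlinear maps of gradients and momentum.** The log and sigmoid maps also appear as nonlinear preconditioners in Oikonomidis et al. (2025). Chen et al. (2024) construct Lyapunov functions for momentum passed through the gradient of a convex function. Lu et al. (2026) prove a bound of the same shape as (1) for signed powers, and they already allow biased gradients.

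**Inner-product recursions and sign agreement.** Two known ideas underlie our proof. The first is to propagate an inner product with the momentum one step at a time, as Zou et al. (2019) and Alacaoglu et al. (2020) do for Adam-type methods. The second is to single out the coordinates where the update and the gradient disagree, as in the analysis of signSGD (Bernstein et al., 2018) and in cautious optimizers (Liang et al., 2024). We add the observation that the one-step recursion survives taking coordinatewise positive parts. In that form it controls all monotone 1-Lipschitz coordinate maps at once.

## 3 Method: Descent under a One-Sided Deficit

### 3.1 Preliminaries and motivation

**The iteration.** Fix $x_0\in\mathbb R^d$ and $\gamma\in[0,1)$, and set $m_0=0$. For $t\ge1$, let

$$
m_t=\gamma m_{t-1}+g_t,\qquad x_t=x_{t-1}-\eta P(m_t). \tag{2}
$$

Here $g_t=a_t+\xi_t$ is the gradient $a_t:=\nabla f(x_{t-1})$ plus noise $\xi_t$. The indexing is that of the source's proof.

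**The maps.** The map acts coordinatewise, $P(u)_i=p(u_i)$. We call $p$ *admissible* if it is nondecreasing and 1-Lipschitz with $p(0)=0$. The source's $P_\lambda$ has

$$
p(s)=\lambda\operatorname{sign}(s)\,h(|s|/\lambda),\qquad h(x)=\ln(1+x)\ \text{ (log)}\quad\text{or}\quad h(x)=\frac{x}{1+x}\ \text{ (sigmoid)},
$$

with $\lambda>0$. Both maps are admissible, since $p'(s)$ equals $(1+|s|/\lambda)^{-1}$ or $(1+|s|/\lambda)^{-2}$. The source's general link $h=(\phi')^{-1}$, with $\phi'(0)=0$ and $\phi''\ge1$, also gives an admissible $p$, because $h'=1/\phi''(h)\in(0,1]$.

### 3.2 The one-sided deficit

Write $[z]_+=\max(z,0)$ and define

$$
\boxed{\,D_t:=\sum_{i=1}^d\big[a_{t,i}\,(a_{t,i}-m_{t,i})\big]_+\,} \tag{3}
$$

A coordinate contributes only when the buffer opposes the gradient or is smaller than it.

**Why one side is enough.** Suppose that the gradient is a constant $a$ and there is no noise. Then $m_t\to a/(1-\gamma)$, so $m_t$ may be far from $a$, and an argument based on distance must first rescale. The deficit is zero throughout. In general, $D_t$ bounds the first-order descent lost by stepping along $-P(m_t)$ instead of $-P(a_t)$. At each step it shrinks by the factor $\gamma$, up to the newest noise and the latest change of gradient.

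### 3.3 Convergence

**Theorem 1 (Rate and noise floor for admissible maps).** *Let $p$ be admissible. Let $f\ge f^\star$ be $L$-smooth with $\|\nabla f\|\le G$, and suppose $\mathbb E\|\xi_t\|^2\le\sigma^2$ for all $t$. Put*

$$
\Delta_f=f(x_0)-f^\star,\qquad M=\frac{2(G^2+\sigma^2)}{(1-\gamma)^2},\qquad \eta=\sqrt{\frac{2\Delta_f}{LMT}}.
$$

*Then, for every $T\ge1$, iteration (2) satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|P(a_t)\|^2\;\le\;\frac1T\sum_{t=1}^T\mathbb E\langle a_t,P(a_t)\rangle\;\le\;\frac1{1-\gamma}\sqrt{\frac{2LM\Delta_f}{T}}+\frac{G\sigma}{1-\gamma}. \tag{4}
$$

The source's assumptions imply these hypotheses, and $(1-\gamma)^{-1}\le(1-\gamma)^{-3/2}$. Hence (4) gives (1) exactly as stated, for both maps.

**Remark 1 (Scope).** Like (1), the theorem concerns coordinatewise maps, and we make no claim about the source's matrix version. The contribution is the shorter argument, and we do not claim that the constants are optimal. In particular, the proof gives up any gain from averaging unbiased noise. The extra term in the source's appendix can also be removed by sharpening term (I) of its Lemma 5, but that repair keeps the whole decomposition of the buffer.

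## 4 Conclusion

The convergence of MultiNormStep does not require momentum to approximate the gradient. It requires only that momentum not fall far short of it, and the shortfall contracts in one step. The recursion for the deficit uses the map only to bound the length of a step, so one proof serves all admissible maps, even when they change during the run.

## A PROOFS

### A.1 Convergence for every admissible map

**Assumptions.** Smoothness means that $\nabla f$ is $L$-Lipschitz, which gives the usual bound $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. The formula for $\eta$ presupposes $L,M>0$. If $\Delta_f=0$, the iterates stay at a minimizer and (4) is trivial, so we take $\eta>0$.

**The scalar inequality.**

**Lemma 1.** *If $p$ is admissible, then for all real $r,s$ we have $|p(r)|\le|r|$ and*

$$
p(r)^2\;\le\;r\,p(r)\;\le\;r\,p(s)+[r(r-s)]_+. \tag{5}
$$

*Proof.* We have $p(r)-p(s)=\theta(r-s)$ for some $\theta\in[0,1]$. Multiplying by $r$ gives the last inequality. Taking $s=0$ gives $p(r)=\theta r$, which yields the other two. □

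**Main result.**

*Proof of Theorem 1.*

*Step 1: the buffer is bounded.* The triangle inequality in $L^2$ gives $(\mathbb E\|m_t\|^2)^{1/2}\le\gamma(\mathbb E\|m_{t-1}\|^2)^{1/2}+G+\sigma$. By induction,

$$
\mathbb E\|m_t\|^2\le\frac{(G+\sigma)^2}{(1-\gamma)^2}\le M.
$$

*Step 2: the deficit contracts.* Set $a_0=0$, so that $D_0=0$. In each coordinate, with the index $i$ suppressed,

$$
\begin{aligned}
a_t(a_t-m_t)&=-\gamma a_tm_{t-1}-a_t\xi_t\\
&\le\gamma\,a_{t-1}(a_{t-1}-m_{t-1})+\gamma\,(a_{t-1}-a_t)\,m_{t-1}-a_t\xi_t,
\end{aligned}
$$

because the second line is the first plus $\gamma a_{t-1}^2$. Take positive parts, sum over the coordinates, and apply Cauchy–Schwarz:

$$
D_t\le\gamma D_{t-1}+\gamma\,\|a_t-a_{t-1}\|\,\|m_{t-1}\|+G\|\xi_t\|.
$$

The middle term vanishes for $t=1$. For $t\ge2$, smoothness gives $\|a_t-a_{t-1}\|\le L\eta\|P(m_{t-1})\|\le L\eta\|m_{t-1}\|$. Hence $\mathbb ED_t\le\gamma\,\mathbb ED_{t-1}+\gamma L\eta M+G\sigma$, and by induction

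$$
\mathbb ED_t\le\frac{\gamma L\eta M+G\sigma}{1-\gamma}.
$$

*Step 3: descend.* Summing (5) over the coordinates gives $\|P(a_t)\|^2\le\langle a_t,P(a_t)\rangle\le\langle a_t,P(m_t)\rangle+D_t$. By smoothness and $\|P(m_t)\|\le\|m_t\|$, it follows that

$$
\langle a_t,P(a_t)\rangle\le\frac{f(x_{t-1})-f(x_t)}{\eta}+\frac{L\eta}{2}\|m_t\|^2+D_t.
$$

Average over $t$, use $f(x_T)\ge f^\star$, and take expectations:

$$
\frac1T\sum_{t=1}^T\mathbb E\langle a_t,P(a_t)\rangle\le\frac{\Delta_f}{\eta T}+\frac{L\eta M}{2}+\frac{\gamma L\eta M+G\sigma}{1-\gamma}=\frac{L\eta M+G\sigma}{1-\gamma}.
$$

The equality uses $\Delta_f/(\eta T)=L\eta M/2$. Since $L\eta M=\sqrt{2LM\Delta_f/T}$, this is (4). □

### A.2 Ordinary gradient norm and online scale

Neither corollary is needed for Theorem 1. Let $B$ denote the right-hand side of (4).

**Corollary 1 (Euclidean stationarity).** *Under the hypotheses of Theorem 1, the log and sigmoid maps satisfy*

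$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_{t-1})\|^2\le\Big(1+\frac G\lambda\Big)B.
$$

*Proof.* Both links satisfy $h(x)\ge x/(1+x)$, so $r\,p(r)\ge r^2/(1+G/\lambda)$ whenever $|r|\le G$. Apply this to each coordinate of $a_t$ in the middle term of (4). □

The source's conversion has the factor $(1+G/\lambda)^2$ for the log map and $(1+G/\lambda)^4$ for the sigmoid map.

**Corollary 2 (Online scale with a floor).** *Let $h$ be either link and let $\lambda_0>0$ be a constant. Let $\lambda_{t,i}\ge\lambda_0$ be random variables, which may depend on the current gradient $g_t$. At time $t$, replace $P$ in (2) by*

$$
P_t(u)_i=\lambda_0\operatorname{sign}(u_i)\,h(|u_i|/\lambda_{t,i}).
$$

*Under the remaining hypotheses of Theorem 1, the bound (4) holds with $P_t(a_t)$ in place of $P(a_t)$.*

*Proof.* For every outcome, each coordinate of $P_t$ is admissible. The proof in App. A.1 uses the map only through Lemma 1, applied to one coordinate at one time and before any expectation is taken. It therefore applies unchanged. □

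This is the vector update of the source's Algorithm 1 with learning rate $\eta\lambda_0$, for any pooling rule, provided the scale estimate is floored at $\lambda_0$.
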